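# Unit-Vector Extremum Seeking for Every Nonsingular Hessian Polytope, and the Filter Order It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a constant gain, possibly acting on additional filter states, makes the average system of unit-vector extremum seeking finite-time stable for every Hessian in a polytope. Such a gain exists if and only if the polytope contains no singular matrix. The Hessians may be indefinite, in which case the target is a saddle point. The gain is explicit and uses fewer than $16n\kappa$ filter states, where $n$ is the number of inputs and $\kappa$ is the condition number of the polytope. It works globally for every $C^2$ map whose Hessian stays in the polytope. No filter is needed when the Hessians have at most one positive, or at most one negative, eigenvalue. For every other inertia there are five-vertex polytopes that require $\Omega(\kappa)$ states, so the growth in $\kappa$ is optimal in fixed dimension. For quadratic maps in these polytopes, under a rate limit and with the filter initially at rest, every robustly stabilizing time-invariant proportional law has a worst-case settling time exponential in $\kappa$. The unit-vector law reaches the target in time $O(\kappa^2)$. For sufficiently fast dither, the actual closed loop enters a neighborhood of the target, of the order of the dither amplitude, in finite time.

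## I. Introduction

Extremum seeking steers the input of an unknown map to a stationary point using only measurements of its value [1]. Unit-vector control (UVC) normalizes a linear feedback to obtain convergence in finite time [2], [3].

Silva, Coutinho, Oliveira and Krstić [4] combined the two. They embed the unknown Hessian of a quadratic map in a known polytope and give linear matrix inequalities (LMIs) that are sufficient for a constant gain to stabilize the average system in finite time. Related LMIs for polytopic input matrices appear in [5]. A Newton-based version, which estimates the Hessian, is given in [6], and [7] surveys the area.

These works do not say which polytopes admit a gain. Nonsingularity of every matrix in the polytope is clearly necessary, and for a definite polytope one of the gains $\pm I$ works. The question therefore concerns indefinite Hessians, which arise in zero-sum games and Lagrangian formulations, and general input matrices. This paper answers it as follows.

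1. Nonsingularity is sufficient once the gain may act on filter states, even for non-quadratic maps. For quadratic maps and a suitably initialized filter, the rate-limited reaching time is within a factor 13 of the worst-case optimum (Theorem 1).
2. For Hessians with $p$ positive and $q$ negative eigenvalues, the filter can always be omitted if and only if $\min\{p,q\}\le1$ (Theorems 2 and 3). The LMIs of [4] can be infeasible even in that case.
3. For fixed $p,q\ge2$, the worst-case number of filter states is $\Theta(\kappa)$. On the polytopes that show this, and from rest, UVC is exponentially faster in the worst case than every robustly stabilizing proportional law with the same rate limit (Theorem 3).

The first three theorems concern the average system. Theorem 4 transfers the two designs to the actual loop, with practical convergence.

Several earlier ideas are used. The existence of a gain without a filter is a robust integral controllability problem in the sense of Morari [8]. Convex sets of matrices with constant inertia were studied by Johnson and Rodman [9]. Our filter combines continuation [10] with nested time scales, as in [11]. The gain of Theorem 2 is two-time-scale gradient descent-ascent [12]. The Schwarz–Pick lemma was applied to robust stabilization by Khargonekar and Tannenbaum [13], and unbounded controller order is known in strong stabilization [14]. To our knowledge, the global design, the inertia dichotomy and the matching order bounds are new. Our lower bounds do not cover general nonlinear or time-varying laws, which are known to be more powerful in related problems [15], [16].

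Section II states the problem, Section III proves the results, Section IV gives two examples, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\oplus$ is the block-diagonal sum, and $D^+$ is the upper right Dini derivative. A prime on a trajectory denotes $d/d\tau$.

## II. Problem Formulation

Let $\mathcal H$ be a polytope of symmetric $n\times n$ matrices. It is *nonsingular* if all its elements are. In that case they have a common inertia $(p,q)$, and we set

$$
\mu=\min_{H\in\mathcal H}\sigma_{\min}(H),\qquad L=\max_{H\in\mathcal H}\|H\|,\qquad \kappa=L/\mu .
$$

Suppose a $C^1$ map $\Phi:\mathbb R^n\to\mathbb R^n$ has its Jacobian in a nonsingular $\mathcal H$ everywhere. The mean of the Jacobian along a segment is also in $\mathcal H$, so

$$
\mu\|\theta-\bar\theta\|\le\|\Phi(\theta)-\Phi(\bar\theta)\|\le L\|\theta-\bar\theta\|. \tag{1}
$$

Thus $\Phi$ is injective with open and closed range, and is a diffeomorphism of $\mathbb R^n$.

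The measured output is $y=Q(\theta)$, where $Q$ belongs to the class $\mathcal Q(\mathcal H)$ of $C^2$ maps with $\nabla^2Q(\theta)\in\mathcal H$ for all $\theta$. For nonsingular $\mathcal H$, each such map has a unique stationary point $\theta^*$. We write $Q^*=Q(\theta^*)$.

The input is $\theta=\hat\theta+S(t)$, and the gradient estimate is

$$
\hat G(t)=\frac1T\int_{t-T}^tM(s)y(s)\,ds,\qquad S_i(t)=a\sin(i\omega t),\quad M_i(t)=\frac2a\sin(i\omega t),
$$

where $T=2\pi/\omega$. The mean is taken before normalization because $My/\|My\|$ depends on $y$ only through its sign.

Let $\tilde\theta=\hat\theta-\theta^*$, let $\xi\in\mathbb R^m$ be a filter state, and put $z=(\tilde\theta,\xi)$ and $\hat g=(\hat G,\xi)$. The controller is

$$
\dot z=\frac{K\hat g}{\max\{\|\Gamma\hat g\|,a\}}, \tag{2}
$$

with $z$ constant on $[-T,0]$. Here $K$ and $\Gamma$ are constant square matrices, and $\Gamma$ is nonsingular.

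### A. Average System

Replacing $\hat G$ by $G=\nabla Q(\hat\theta)$ and $a$ by zero gives the average system

$$
\dot z=\frac{Kg}{\|\Gamma g\|},\qquad g=(G,\xi), \tag{3}
$$

with $\dot z=0$ where $g=0$. The average system of [4] is the case $m=0$, $\Gamma=I$, with $Q$ quadratic.

We call $K$ *admissible* if, for every quadratic map with Hessian in $\mathcal H$, every solution of (3) reaches $z=0$ at a finite time $T_r$. If some $H\in\mathcal H$ is singular, no gain is admissible, because the points of $\ker H\times\{0\}$ are equilibria.

### B. Time-Scale Change

In the time $d\tau=dt/\|\Gamma g\|$, system (3) becomes the *proportional law*

$$
z'=Kg. \tag{4}
$$

We call $K$ *uniformly stabilizing* if, for each $Q\in\mathcal Q(\mathcal H)$, there is a globally Lipschitz function $V(z)$ such that

$$
c_1\|z\|\le V(z)\le c_2\|z\|,\qquad D^+V\le-c_3V\ \text{ along (4)}. \tag{5}
$$

The constants $c_i>0$ and the Lipschitz constant must not depend on $Q$. The following fact is standard; compare [3].

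**Lemma 1.** *Let $\mathcal H$ be nonsingular.*

*(a) If $K$ is uniformly stabilizing, then there is a constant $C$ such that, for every $Q\in\mathcal Q(\mathcal H)$, the solutions of (3) reach the origin at time*

$$
T_r=\int_0^\infty\|\Gamma g\|\,d\tau\le C\|z(0)\|.
$$

*(b) $K$ is admissible if and only if $K(H\oplus I_m)$ is Hurwitz for all $H\in\mathcal H$.*

*Proof.* Nonzero solutions of the Lipschitz system (4) never vanish, so $T_r$ equals the displayed integral, whether finite or not. Part (a) follows from (5). For a quadratic map, (4) is linear with matrix $K(H\oplus I_m)$. All its solutions are integrable exactly when this matrix is Hurwitz. ∎

## III. Main Results

We first design a gain for an arbitrary nonsingular polytope. We then identify the inertias that need no filter, prove the lower bounds, and analyze the actual loop.

### A. Controller Design for Every Nonsingular Polytope

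Choose any $H_0\in\mathcal H$ and let $\ell=\lceil16\kappa\rceil$. The filter state consists of $\xi_1,\dots,\xi_{\ell-1}\in\mathbb R^n$, so $m=n(\ell-1)<16n\kappa$. With the convention $\xi_0=\xi_\ell=0$, define $K$ by writing (4) as

$$
\begin{aligned}
v_j&=4^{-j}\left(\xi_{j+1}-\xi_j-G/\ell\right), &&0\le j<\ell,\\
\hat\theta'&=H_0^{-1}v_0,\\
\xi_j'&=v_j-(1-j/\ell)\,v_0, &&1\le j<\ell .
\end{aligned}\tag{6}
$$

Let $\Gamma=(I_n\oplus\beta I_m)K$ with $\beta=4^{-\ell}/\mu$. Then (3) satisfies the rate limit $\|\dot{\hat\theta}\|\le1$.

**Theorem 1.** *For every nonsingular polytope $\mathcal H$, the gain (6) is uniformly stabilizing. Hence (3) converges globally in finite time for every $Q\in\mathcal Q(\mathcal H)$. If $Q$ is quadratic, then*

$$
T_r\le13\,\|G(0)\|/\mu\quad\text{if }\ \xi_j(0)=(j/\ell)\,G(0),\ 1\le j<\ell, \tag{7}
$$

$$
T_r\le26\,\kappa^2\,\|\tilde\theta(0)\|\quad\text{if }\ \xi(0)=0. \tag{8}
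$$

*Proof.* **Step 1: continuation coordinates.** Put $w(\theta)=\nabla Q(\theta)-H_0\theta$, which is $2L$-Lipschitz. For $0\le j\le\ell$, define

$$
\Phi_j(\theta)=H_0\theta+\frac j\ell\, w(\theta),\qquad x_j=\xi_j+\Big(1-\frac j\ell\Big)H_0\hat\theta .
$$

By convexity, the Jacobian of $\Phi_j$ lies in $\mathcal H$. So $\Phi_j$ is a diffeomorphism satisfying (1). Let $\vartheta_j=\Phi_j^{-1}(x_j)$. Then $\vartheta_0=\hat\theta$ and $\vartheta_\ell=\theta^*$. For $0\le j<\ell$, define the residuals

$$
e_j=\Phi_{j+1}(\vartheta_{j+1})-\Phi_{j+1}(\vartheta_j)=x_{j+1}-x_j-w(\vartheta_j)/\ell .
$$

By (1),

$$
\|\vartheta_{j+1}-\vartheta_j\|\le\|e_j\|/\mu. \tag{9}
$$

The residuals are Lipschitz in $z$ and vanish at $z=0$. Conversely, by (9) they bound every $\|\vartheta_j-\theta^*\|$, hence every $\|x_j-\Phi_j(\theta^*)\|$, and hence $\|z\|$. All the constants involved are independent of $Q$.

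**Step 2: Lyapunov function.** Equations (6) give $x_j'=v_j$, where we set $v_\ell=0$, and

$$
v_j=4^{-j}(e_j+d_j),\qquad d_j=\frac{w(\vartheta_j)-w(\vartheta_0)}{\ell}. \tag{10}
$$

Since $2L/(\ell\mu)\le1/8$, inequality (9) gives $\|d_j\|\le\frac18\sum_{i<j}\|e_i\|$. Differentiating $e_j$ gives

$$
e_j'=v_{j+1}-v_j-N_jv_j,\qquad N_j=\tfrac1\ell\, Dw(\vartheta_j)\,D\Phi_j(\vartheta_j)^{-1},\qquad\|N_j\|\le\tfrac18. \tag{11}
$$

Define

$$
V=\sum_j2^j\|e_j\|,\qquad W=\sum_j2^{-j}\|e_j\|,\qquad U=\sum_j2^j\|v_j\|.
$$

Since $\sum_{j>i}2^{-j}\le2^{-i}$, we have $\sum_j2^{-j}\|d_j\|\le W/8$, and so $U\le9W/8$. By (10) and (11),

$$
D^+\|e_j\|\le-4^{-j}\|e_j\|+4^{-j}\|d_j\|+\tfrac18\|v_j\|+\|v_{j+1}\|.
$$

Multiplying by $2^j$ and summing yields

$$
D^+V\le-W+\tfrac18W+\tfrac58U\le-\tfrac16W. \tag{12}
$$

As $W\ge4^{-\ell}V$, this proves (5). In particular, $K$ and $\Gamma$ are nonsingular. Integrating (12) gives

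$$
\int_0^\infty W\,d\tau\le6V(0),\qquad\int_0^\infty U\,d\tau\le6.75\,V(0). \tag{13}
$$

**Step 3: reaching time.** Let $Q$ be quadratic. We claim that

$$
T_r\le\frac{13}{\mu}\sum_j\|e_j(0)\|. \tag{14}
$$

The map $z\mapsto(e_j)$ is now a linear bijection, and $T_r$ is a norm of $z(0)$. It therefore suffices to treat the case in which $\|e_k(0)\|=1$ for one $k$ and the other residuals vanish. Then $V(0)=2^k$ and $W(0)=2^{-k}$. From (13),

$$
\int_0^\infty\|v_k\|\,d\tau\le6.75 .
$$

By linearity, $z'$ also solves (4), and its residuals are the $e_j'$. By (11),

$$
\sum_j2^j\|e_j'(0)\|\le\tfrac{13}8\,U(0)\le\tfrac{117}{64}\,2^{-k}.
$$

Apply the first bound in (13) to $z'$. Since $2^{-j}\ge2^{1-k}$ for $j<k$, we obtain

$$
\sum_{j<k}\int_0^\infty\|e_j'\|\,d\tau\le2^{k-1}\cdot6\cdot\tfrac{117}{64}\,2^{-k}<5.5 .
$$

Now $\hat\theta'=\vartheta_k'-\sum_{j<k}(\vartheta_{j+1}-\vartheta_j)'$. The maps $\Phi_j$ are affine, so $\|\vartheta_k'\|\le\|v_k\|/\mu$ and $\|(\vartheta_{j+1}-\vartheta_j)'\|\le\|e_j'\|/\mu$. Hence $\int\|\hat\theta'\|\,d\tau\le12.25/\mu$.

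Also $\|\xi'\|\le\ell U$ and $\ell\ge16$, so $\beta\int\|\xi'\|\,d\tau\le6.75\,\ell\,2^{-\ell}/\mu<0.75/\mu$. Since $\|\Gamma g\|\le\|\hat\theta'\|+\beta\|\xi'\|$, this proves (14).

**Step 4: the two initializations.** With the initialization in (7), $\vartheta_j=\hat\theta(0)$ for all $j<\ell$. The only nonzero residual is $e_{\ell-1}=-G(0)$, and (7) follows.

If $\xi(0)=0$, then $x_j=\Phi_j(\vartheta_0)-(j/\ell)G(0)$, so $\|d_j\|\le2\kappa j\|G(0)\|/\ell^2$. Comparing (6) with (10) gives $e_j=-G(0)/\ell-d_j$. Hence

$$
\sum_j\|e_j(0)\|\le(1+\kappa)\|G(0)\|\le2\kappa L\|\tilde\theta(0)\|,
$$

and (8) follows. ∎

Any law with $\|\dot{\hat\theta}\|\le1$ needs time at least $\|\tilde\theta(0)\|$. This equals $\|G(0)\|/\mu$ for a suitable Hessian and initial direction, so (7) is worst-case optimal up to the factor 13.

The design uses only one element of $\mathcal H$, a lower bound on $\mu$ and an upper bound on $L$. The proof does not use symmetry. It therefore also gives a finite-time UVC law for $\dot\sigma=Bu$, with $B$ constant and unknown in any nonsingular polytope.

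### B. Polytopes That Need No Filter

**Theorem 2.** *If $\mathcal H$ is nonsingular and $\min\{p,q\}\le1$, there is a uniformly stabilizing gain with $m=0$. This covers every nonsingular polytope with $n\le3$.*

*Proof.* In the definite case, take $K=\mp I$ and $V=\|\tilde\theta\|$. Otherwise, after changing the sign of $Q$ if necessary, we may assume $p=1$.

Let $\bar H$ minimize the largest eigenvalue over $\mathcal H$, and let $b$ be a corresponding unit eigenvector. This eigenvalue is simple, so its derivative in the direction $H-\bar H$ is $b^\top(H-\bar H)b$. By optimality, the derivative is nonnegative. Hence

$$
b^\top Hb\ge\mu\quad\text{for all }H\in\mathcal H.
$$

Take $K=-bb^\top+\delta(I-bb^\top)$ with $\delta=1/(10\kappa^4)$. In orthonormal coordinates $(x,w)$, with $x$ along $b$, system (4) reads $x'=-Q_x$, $w'=\delta Q_w$.

Since $Q_{xx}\ge\mu$, the function $Q(\cdot,w)$ has a unique minimizer $\bar x(w)$. Put $e=Q_x(x,w)$ and $f=Q_w(\bar x(w),w)$. Then

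$$
\|Q_w(x,w)-f\|\le L|x-\bar x(w)|\le\kappa|e|.
$$

The Jacobian $\Sigma$ of $f$ is the Schur complement of $Q_{xx}$ in a Hessian of $Q$. It is negative definite because $p=1$, and its inverse is a block of the inverse Hessian. Thus $\Sigma\le-\mu I$, while $\|\Sigma\|\le L+L^2/\mu\le2\kappa L$. It follows that

$$
\begin{aligned}
D^+|e|&\le-\mu|e|+\delta L\left(\|f\|+\kappa|e|\right),\\
D^+\|f\|&\le-\delta\mu\|f\|+2\delta\kappa^2L|e| .
\end{aligned}
$$

The function $V=|e|+2\kappa\|f\|$ therefore satisfies $D^+V\le-\frac\mu2|e|-\delta L\|f\|$. It is Lipschitz and comparable to $\|G\|$, hence to $\|\tilde\theta\|$. ∎

The vector $b$ is computed by one semidefinite program. In general, however, the gains of Theorems 1 and 2 have no common quadratic certificate. The LMIs of [4], and any common quadratic Lyapunov function for the linear systems (4), give a matrix $Y$ with

$$
(H\oplus I_m)Y+Y^\top(H\oplus I_m)<0\quad\text{for all }H\in\mathcal H. \tag{15}
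$$

The classical inertia argument [17] shows what this requires.

**Proposition 1.** *For any $m\ge0$, (15) is feasible if and only if $\mathbb R^n$ has complementary subspaces $E_+$ and $E_-$ such that every $H\in\mathcal H$ is positive definite on $E_+$ and negative definite on $E_-$.*

*Proof.* The leading block of (15) reads $HY_{11}+Y_{11}^\top H<0$. So $Y_{11}$ has no eigenvalue on the imaginary axis, and $x^\top Hx$ strictly decreases along the nonzero solutions of $\dot x=Y_{11}x$. Take $E_+$ and $E_-$ to be the stable and unstable subspaces of $Y_{11}$. Conversely, let $Y_{11}=\mp I$ on $E_\pm$ and $Y=Y_{11}\oplus(-I_m)$. ∎

### C. Lower Bounds on the Filter Order and the Settling Time

Let $\gamma=1.1$ and $0<\varepsilon\le0.4$. Consider the vectors

$$
u_1=(1,0)^\top,\quad u_2=(0,1)^\top,\quad u_3=\tfrac1{\sqrt2}(1,1)^\top,\quad u_4=\tfrac1{\sqrt2}(1,-1)^\top .
$$

Put $\zeta_1=\zeta_2=\gamma+i\varepsilon$ and $\zeta_3=\zeta_4=\gamma-i\varepsilon$. Let $B_0=I_2$ and $B_k=I_2-\zeta_ku_ku_k^\top$ for $k=1,\dots,4$. For $p,q\ge2$, let $\mathcal H_\varepsilon$ be the convex hull of the five symmetric matrices

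$$
H_k=\begin{bmatrix}\operatorname{Re}B_k&-\operatorname{Im}B_k\\-\operatorname{Im}B_k&-\operatorname{Re}B_k\end{bmatrix}\oplus I_{p-2}\oplus(-I_{q-2}),\qquad k=0,\dots,4. \tag{16}
$$

**Lemma 2.** *The polytope $\mathcal H_\varepsilon$ is nonsingular, has inertia $(p,q)$, and satisfies $\kappa\le25/\varepsilon$.*

*Proof.* On $\mathbb R^4\cong\mathbb C^2$, the first block of (16) is the map $x\mapsto\overline{B_kx}$. Since $|1-\zeta_k|\le1$, we have $L=1$. It remains to show that $\|Bx\|\ge\varepsilon/25$ for every convex combination $B=\sum\alpha_kB_k$ and every unit vector $x\in\mathbb C^2$. Write

$$
x^*Bx=1-\gamma(P_++P_-)-i\varepsilon(P_+-P_-),
$$

where $P_+=\sum_{k=1,2}\alpha_k|u_k^\top x|^2$ and $P_-=\sum_{k=3,4}\alpha_k|u_k^\top x|^2$.

Let $A_+$ and $A_-$ be the largest values of $|u_k^\top x|^2$ in the two groups. Vectors from different groups have inner product $\pm1/\sqrt2$, so $A_++A_-\le1+1/\sqrt2$. Since $(\alpha_1+\alpha_2)(\alpha_3+\alpha_4)\le1/4$,

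$$
2\min\{P_+,P_-\}\le2\sqrt{P_+P_-}\le\sqrt{A_+A_-}<0.854 .
$$

If $|P_+-P_-|\ge0.04$, then $|\operatorname{Im}x^*Bx|\ge\varepsilon/25$. Otherwise $\operatorname{Re}x^*Bx\ge1-1.1\cdot0.894>0.016\ge\varepsilon/25$. The inertia is that of $H_0$. ∎

The next lemma says that a rational function which changes slowly in $\ln s$ needs a high degree to change by much. It is similar in spirit to the Gonchar–Grigoryan inequality [18].

**Lemma 3.** *Let $f$ be a ratio of polynomials of degree at most $d$, with no pole in $[0,s_1]$. If $s|f'(s)|\le\delta$ on this interval, then $|f(s_1)-f(0)|\le43\,d\,\delta$.*

*Proof.* We may assume that $f$ is not constant. The function $h(s)=sf'(s)$ has fewer than $4d$ zeros and poles $\lambda_i$ in $\mathbb C\setminus\{0\}$, counted with multiplicity. For $\rho>0$, put

$$
\Psi(\rho)=-\sum_i\ln\Big(1-\min\Big\{\frac{\rho}{|\lambda_i|},\frac{|\lambda_i|}{\rho}\Big\}\Big).
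$$

Each $\lambda_i$ contributes $\pi^2/3$ to $\int_0^\infty\Psi\,d\rho/\rho$. Hence the set $\{\Psi>1\}$ contributes at most $4d\delta\pi^2/3$ to $\int_0^{s_1}|h(\rho)|\,d\rho/\rho$.

The numbers $|\lambda_i|$ divide $(0,\infty)$ into at most $4d$ open intervals. Fix one that contains a point with $\Psi\le1$. On the corresponding annulus, write each factor $s-\lambda_i$ as $-\lambda_i(1-s/\lambda_i)$ if $|\lambda_i|>|s|$, and as $s(1-\lambda_i/s)$ otherwise. This gives

$$
h(s)=Cs^je^{\psi(s)},\qquad|\psi(s)|\le\Psi(|s|),
$$

with $C\ne0$ and $j\in\mathbb Z$. We must have $j\ne0$. Otherwise $h/C$ would have positive real part on a circle, contradicting $\oint h\,ds/s=\oint f'\,ds=0$.

At the points $\rho\le s_1$ of this interval where $\Psi\le1$, we have $|C|\rho^j\le e\delta$ and $|h(\rho)|\le e|C|\rho^j$. These points therefore contribute at most $e^2\delta/|j|$ to the integral. The total is at most $4d\delta(\pi^2/3+e^2)<43\,d\,\delta$. ∎

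**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $p,q\ge2$, $\bar\kappa\ge100$ and $\varepsilon=25/\bar\kappa$, so that $\mathcal H_\varepsilon$ has condition number at most $\bar\kappa$. Let $K$ be any admissible gain for $\mathcal H_\varepsilon$, with any number $m$ of filter states. Then:*

*(a) $n+m\ge c\,\bar\kappa$.*

*(b) $\|K\|\,\|K^{-1}\|\ge c\,e^{c\bar\kappa}$.*

*(c) Run the proportional law $\dot z=Kg$ on the quadratic map with Hessian $H_0$, from $\xi(0)=0$. Suppose that, whenever $\|\tilde\theta(0)\|=1$, it satisfies $\|\dot{\hat\theta}(t)\|\le1$ for all $t\ge0$ and $\|\tilde\theta(t)\|\le0.05$ for all $t\ge t_s$. Then $t_s\ge c\,e^{c\bar\kappa}$.*

*Proof.* **Step 1: four $2\times2$ transfer functions.** By Lemma 1, $A=K(H_0\oplus I_m)$ is Hurwitz. Put

$$
F(s)=-(sI-A)^{-1}A,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Z=\gamma I_2+\varepsilon J .
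$$

Then $F(0)=I$, $F(\infty)=0$ and $\|Z\|\le1.2$.

Split $\mathbb R^{n+m}$ as $\mathbb R^2\times\mathbb R^2\times\mathbb R^{n+m-4}$. Let $U_k$ have the columns $(u_k,0,0)$ and $(0,\pm u_k,0)$, with the plus sign for $k=1,2$ and the minus sign for $k=3,4$. From (16) and $u_1u_1^\top+u_2u_2^\top=u_3u_3^\top+u_4u_4^\top$, we obtain

$$
K(H_k\oplus I_m)=A(I-U_kZU_k^\top),\qquad\sum_{k=1}^4U_kJU_k^\top=0. \tag{17}
$$

Let $R_k(s)=ZU_k^\top F(s)U_k$. For the Hessian $(1-\alpha)H_0+\alpha H_k$, the closed-loop characteristic polynomial is

$$
\det(sI-A)\,\det\big(I_2-\alpha R_k(s)\big).
$$

It has no root with $\operatorname{Re}s\ge0$ for any $\alpha\in[0,1]$. Therefore

$$
R_k(s)\text{ has no eigenvalue in }[1,\infty)\text{ when }\operatorname{Re}s\ge0. \tag{18}
$$

**Step 2: the eigenvalues stay close to the forbidden ray.** Put $a_k=\frac12\operatorname{tr}R_k$ and $b_k=-\frac12\operatorname{tr}(JR_k)$. Then $a_k(0)=\gamma$, $b_k(0)=\varepsilon$ and $a_k(\infty)=0$. By (17), $\sum_k\operatorname{tr}(JZ^{-1}R_k)=0$. Since $JZ^{-1}$ is a multiple of $\gamma J+\varepsilon I_2$, this reads

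$$
\gamma\sum_kb_k(s)=\varepsilon\sum_ka_k(s). \tag{19}
$$

Let $s_1$ be the smallest $s>0$ at which $\max_k|a_k(s)-\gamma|=0.1$. On $[0,s_1]$ we have $1\le a_k\le1.2$.

On this interval, $R_k$ is the sum of $a_kI_2+b_kJ$ and a real symmetric traceless matrix, of norm $\rho_k$ say. Its eigenvalues are $a_k\pm\sqrt{\rho_k^2-b_k^2}$. If they were real, the larger one would violate (18). So they are not real, and $b_k$ never vanishes. By continuity all the $b_k$ are positive. By (19), each eigenvalue $\lambda$ of $R_k(s)$ then satisfies

$$
0<|\operatorname{Im}\lambda|\le b_k\le4.4\,\varepsilon,\qquad0\le s\le s_1. \tag{20}
$$

**Step 3: the eigenvalues move slowly.** Fix $k$ and $\bar s\in(0,s_1]$. By (18), the principal square roots $\nu_1(s),\nu_2(s)$ of the eigenvalues of $I_2-R_k(s)$ have positive real part throughout the right half-plane. Write $\nu_{1,2}(\bar s)=x\pm iy$ with $y>0$. Since $x^2-y^2=1-a_k(\bar s)\le0$, we have $0<x\le y$.

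The function

$$
\phi(s)=\frac1{\nu_1(s)-iy}+\frac1{\nu_2(s)-iy}
$$

is the trace of a holomorphic function of $R_k(s)$. It is therefore a holomorphic self-map of the right half-plane, and the Schwarz–Pick lemma gives

$$
\bar s\,|\phi'(\bar s)|\le\operatorname{Re}\phi(\bar s)=\frac1x+\frac{x}{x^2+4y^2}\le\frac6{5x}.
$$

Near $\bar s$, the functions $\nu_1$ and $\nu_2$ are analytic, and they are conjugate for real $s$. Hence

$$
|\phi'(\bar s)|\ge|\nu_1'(\bar s)|\Big(\frac1{x^2}-\frac1{x^2+4y^2}\Big)\ge\frac{4|\nu_1'(\bar s)|}{5x^2}.
$$

Thus $\bar s|\nu_1'(\bar s)|\le3x/2$. For $\lambda=1-\nu_1^2$ we have $a_k=\operatorname{Re}\lambda$ for real $s$ near $\bar s$. At $\bar s$ we also have $|\operatorname{Im}\lambda|=2xy$ and $|\nu_1|\le\sqrt2\,y$. With (20), this gives

$$
\bar s\,|a_k'(\bar s)|\le2\bar s\,|\nu_1||\nu_1'|\le\frac3{\sqrt2}\,|\operatorname{Im}\lambda|\le10\,\varepsilon,\qquad0<\bar s\le s_1. \tag{21}
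$$

**Step 4: conclusions.** Choose $k$ with $|a_k(s_1)-\gamma|=0.1$.

(a) The function $a_k$ is a ratio of polynomials of degree at most $n+m$. Lemma 3 and (21) give $0.1\le430(n+m)\varepsilon$.

(b) The matrix $H_0\oplus I_m$ is orthogonal, so $\|A^{\pm1}\|=\|K^{\pm1}\|$. For $s>2.2\|K\|$ we have $\|F(s)\|<1/1.2$, and hence $a_k(s)<1$. Therefore $s_1\le2.2\|K\|$.

For $0\le s\le s_0:=1/(25\|K^{-1}\|)$ we have $\|I-F(s)\|\le1/24$, and hence $|a_k(s)-\gamma|\le0.05$. Integrating (21) from $s_0$ to $s_1$ gives

$$
0.05\le10\,\varepsilon\ln\big(55\,\|K\|\,\|K^{-1}\|\big).
$$

(c) The function $a_k$ depends only on the leading $n\times n$ block $F_{11}$ of $F$. With $\xi(0)=0$, the Laplace transforms of $\dot{\hat\theta}$ and $\tilde\theta$ are $-F_{11}(s)\tilde\theta(0)$ and $s^{-1}(I-F_{11}(s))\tilde\theta(0)$. The hypotheses give, for $s>0$,

$$
\|F_{11}(s)\|\le1/s,\qquad\|I-F_{11}(s)\|\le0.05+s\,t_s(1+t_s).
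$$

The first bound implies $s_1\le1.2$. The second implies $|a_k(s)-\gamma|\le0.08$ for $s\le1/(60t_s(1+t_s))$. Integrating (21) gives

$$
0.02\le10\,\varepsilon\ln\big(72\,t_s(1+t_s)\big).
$$

The rate limit also forces $t_s\ge0.95$. Substituting $\varepsilon=25/\bar\kappa$ proves all three claims. ∎

Consider all nonsingular polytopes with inertia $(p,q)$ and condition number at most $\bar\kappa\ge100$. By Theorems 1–3, the number of filter states needed in the worst case is zero if $\min\{p,q\}\le1$. Otherwise it lies between $c\bar\kappa-n$ and $16n\bar\kappa$.

Part (b) shows that exponential ill-conditioning, visible in the factors $4^{-j}$ of (6), cannot be avoided. Part (c) should be compared with (8). With the same polytope, initial states and rate limit, the unit-vector law arrives exactly by time $26\bar\kappa^2$. The condition $\xi(0)=0$ describes a loop that had converged before $\theta^*$ jumped.

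### D. Stability Analysis of the Actual Closed Loop

**Theorem 4.** *Let $\mathcal H$ be nonsingular and let $K$ be uniformly stabilizing, as in Theorem 1 or 2. There are constants $C,\eta>0$, depending only on $\mathcal H$, $K$ and $\Gamma$, with the following property. For every $Q\in\mathcal Q(\mathcal H)$, every $a>0$ and every dither period $T\le\eta a$, each solution of (2) satisfies*

$$
\|\theta(t)-\theta^*\|\le Ca,\qquad|y(t)-Q^*|\le Ca^2\qquad\text{for all }t\ge C\|z(0)\|.
$$

*Proof.* The right-hand side of (2) is bounded by $\|K\Gamma^{-1}\|$ and is locally Lipschitz in the history of $z$. So (2) has a unique $C^1$ solution for $t\ge0$. For $s\in[t-T,t]$, Taylor's formula gives

$$
y(s)=Q(\hat\theta(t))+G(t)^\top S(s)+O\big(T\|G(t)\|+(a+T)^2\big).
$$

Over one period, $M$ has mean zero and $MS^\top$ has mean $I$. Since $\|M\|\le2\sqrt n/a$, we obtain, for $\eta\le1$,

$$
\|\hat g-g\|\le C_1(\eta\|z\|+a).
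$$

The function $V$ in (5) is Lipschitz, so along (2)

$$
D^+V\le\frac{-c_3V+C_2(\eta V+a)}{\max\{\|\Gamma\hat g\|,a\}} .
$$

Choose $\eta\le c_3/(4C_2)$. Whenever $V\ge4C_2a/c_3$, the numerator is at most $-c_3V/2$ and the denominator is at most $C_3V$. So $V$ decreases at a rate of at least $c_3/(2C_3)$ until it reaches this level, and never exceeds the level afterwards. The claims follow from (5), $\|S\|\le a\sqrt n$ and $|y-Q^*|\le\frac L2\|\theta-\theta^*\|^2$. ∎

## IV. Numerical Examples

Both examples are exact and require no simulation.

**Example 1: a constant gain exists, but the LMIs are infeasible.** Let $b_1,b_2,b_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$ to one another. Consider the vertices

$$
H_k=\begin{bmatrix}1&b_k^\top\\ b_k&b_kb_k^\top-\frac45I_2\end{bmatrix},\qquad k=1,2,3.
$$

In a convex combination, the Schur complement of the leading entry is the weighted covariance of the $b_k$ minus $\frac45I_2$. In any direction the $b_k$ span a range of at most $\sqrt3$, so their variance is at most $3/4$. The polytope is therefore nonsingular with inertia $(1,2)$, and Theorem 2 provides a gain with $m=0$.

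A plane on which all three forms are negative would be a graph $\{(-h^\top w,w)\}$ with $\|b_k-h\|^2<4/5$ for every $k$. This is impossible, since $\sum_k\|b_k-h\|^2\ge3$. By Proposition 1, the LMIs of [4] are infeasible.

**Example 2: no gain exists without a filter.** Take (16) with $n=4$ and $\varepsilon=0.3$. Then

$$
B_k^{-1}=I_2+(-2\pm3i)\,u_ku_k^\top,
$$

with the plus sign for $k=1,2$ and the minus sign for $k=3,4$. Hence $\sum_{k=1}^4B_k^{-1}=0$, and so $\sum_{k=1}^4H_k^{-1}=0$. If every $KH_k$ were Hurwitz, the four traces $\operatorname{tr}\big((KH_k)^{-1}\big)$ would be negative, yet their sum is zero. No gain with $m=0$ is admissible, although the polytope is nonsingular and Theorem 1 applies. By Theorem 2, this cannot happen for $n\le3$.

## V. Conclusion

With filter states, the polytopic design problem for unit-vector extremum seeking is solvable exactly when the polytope is nonsingular. The solution is explicit and extends globally to non-quadratic maps. The inertia decides whether the filter can always be omitted. When it cannot, the worst-case filter order in fixed dimension is proportional to the condition number.

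The polynomial reaching-time bounds are proved only for the average system with quadratic maps. For non-quadratic maps, the bound obtained for the gain (6) is exponential in $\kappa$, as is the dither frequency required by the proof of Theorem 4. The constants have not been optimized. Whether the factor $n$ in the filter order is necessary remains open.
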